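# The Error Surface of the n-h-1 Parity Network: Finite Local Minima for Every h when n ≥ 15

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 2-2-1 network for XOR, the parity of two bits, has no local minima with finite weights and positive error. We ask how many hidden units are needed to obtain the same for the parity of $n$ bits, with one hidden layer of $h$ logistic units and all $2^n$ patterns. It is proved that for $n\ge 15$ no number is enough: for every $h$ there is a non-global local minimum with finite weights, at which all outputs equal 1/2. For every $n\ge2$ such minima exist when $h\le 2^{n-2}$. Both results hold for the quadratic and the cross-entropy error. They remain true for the parity of a subset of the inputs, of size at least four and at least two respectively. In particular, one irrelevant input gives the XOR network with two hidden units a finite local minimum. The minima are not strict. They consist of hidden units that cancel each other on all patterns, and in wide networks they are held in place by terms of fourth order.

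## 1 Introduction

XOR and parity have been standard test problems since backpropagation was introduced. Rumelhart, Hinton and Williams [9] solve the parity of $n$ bits with $n$ hidden units, and for $n=2$ this is the familiar 2-2-1 network. Sprinkhuizen-Kuyper and Boers [12], and independently Hamey [6], proved that every finite stationary point of the 2-2-1 network is a saddle point or has error zero. The hardest points in [12] are those where the network answers 1/2 to every pattern. For some of them a descent appears only in the third or fourth order of the Taylor series.

With one hidden unit, some of these points are local minima. So the second hidden unit does two things: it makes XOR representable, and it removes the finite local minima. For $n$ bits the first task needs at most $n$ units. In this paper we ask how many the second task needs. We prove the following for one hidden layer of $h\ge1$ logistic units, trained on all $2^n$ patterns.

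- For the parity of at least two of the $n$ inputs, there is a finite local minimum with all outputs 1/2 whenever $h\le 2^{n-2}$. This includes the $n$-$n$-1 network for every $n\ge4$. For $n=2$ the bound is $h\le 1$, and by [12] it cannot be raised.
- For the parity of at least four of $n\ge15$ inputs, there is such a local minimum for **every** $h$.

As in [12], a local minimum is a point with a neighbourhood that contains no point of smaller error. With outputs $O_x$ and desired outputs $t_x$, we treat both the quadratic error

$$E=\frac12\sum_x (O_x-t_x)^2$$

and the cross-entropy

$$L=-\sum_x\big(t_x\ln O_x+(1-t_x)\ln(1-O_x)\big).$$

Local minima of wide networks are known for other training sets. Yu and Chen [13] claimed that they disappear once there are as many hidden units as patterns, and Ding, Li and Sun [2] refuted this. In the sigmoid examples of [2] the desired outputs are constructed for the purpose. Moreover, either there is a single real input, or the monomials of degree at most two are linearly independent on the patterns, which excludes binary inputs. For parity, neither the inputs nor the desired outputs are at our disposal.

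The usual way to pass to an arbitrary width, which we also follow, is to split one hidden unit into copies. It is due to Fukumizu and Amari [4] and was developed in [8] and [3]. Splitting preserves a local minimum, for suitable weights of the copies, if a certain matrix of second derivatives, the inner Hessian, is definite. When this matrix is zero, [3] obtains local minima only for a unit whose output is locally independent of its weights, and a logistic unit never is. At our split points the inner Hessian is zero. We replace its definiteness by a mirror symmetry, which prevents the rest of the network from compensating any spreading of the copies.

Our minima lie on plateaus, so they are compatible with the absence of basins in wide networks [7]. The difficulty of parity is usually attributed to uninformative gradients [10], and for tree tensor networks it occurs without spurious minimum-norm local minima [5]. We know of no earlier proof that sigmoid parity networks which are wide enough to solve the problem have finite local minima with positive error.

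## 2 The n-h-1 parity network

The patterns are all $x\in\{0,1\}^n$. We write $\xi_i=1-2x_i$ and $\xi_S=\prod_{i\in S}\xi_i$. For functions on the patterns, $\langle F,G\rangle$ is the mean of $FG$, and $\|F\|^2=\langle F,F\rangle$. The functions $\xi_S$ are orthonormal.

The input of hidden unit $j$ is an arbitrary affine function of the pattern, which we write as

$$z_j=w_{0j}+\sum_{i=1}^n w_{ij}\,\xi_i . \tag{2.1}$$

Using $\xi_i$ instead of $x_i$ is an invertible linear change of the weights, so it does not affect local minima. Unit $j$ *ignores* input $i$ if $w_{ij}=0$. With the transfer function $f(z)=1/(1+e^{-z})$, the input of the output unit is

$$A=u+\sum_{j=1}^h v_j f(z_j), \tag{2.2}$$

and the output is $O=f(A)$.

We write the desired output as $t=\frac12+y$, where $|y|\le\frac12$ and $y$ is not identically zero. The parity of a set $P$ of inputs, with the desired outputs 0.1 and 0.9 of [12], is

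$$y=-0.4\,\xi_P . \tag{2.3}$$

For (2.3), $E=0$ is attained with finite weights if $h\ge|P|$. Indeed, let $m=\sum_{i\in P}x_i$. For large $\kappa$, the constant 1 and the functions $f(\kappa(m-j+\frac12))$, $1\le j\le |P|$, span all functions of $m$.

Only one property of parity will be used. Let $T$ be a set of inputs. We say that the target has *order at least $k$ outside $T$* if $y$ is a linear combination of products $\xi_S$ with $|S\setminus T|\ge k$. Parity has this property whenever at least $k$ elements of $P$ lie outside $T$.

### 2.1 Some theorems

Section 4.2 needs two facts about the transfer function. The first concerns the functions of a real variable $\zeta$ of the form

$$G(\zeta)=\sum_{\eta=\pm1}\eta\,\Big(\mu f(\zeta+\eta)+d(\zeta,\eta)f'(\zeta+\eta)+q(\zeta,\eta)f''(\zeta+\eta)\Big). \tag{2.4}$$

Here $\mu$ is a constant, $d$ is a linear combination of $1,\zeta,\eta$, and $q$ is a linear combination of $1,\zeta,\eta,\zeta\eta,\zeta^2$. So $G$ depends linearly on nine coefficients.

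**Theorem 2.1** *There are $a>0$ and $b>3$ such that the points $\zeta_\sigma=b+a\sigma$ have the following properties.*

*(i) If $G(\zeta_\sigma)=0$ for $\sigma=0,2,\dots,16$, then $\mu$, $d$ and $q$ are zero.*

*(ii) If $\mu=0$, $d$ is constant, $q$ is affine, and $G(\zeta_\sigma)=0$ for $\sigma=2,4,6,8$, then $d$ and $q$ are zero.*

**Proof** Suppose first that $G$ vanishes identically. Then so does its meromorphic continuation. At the points $\zeta=-\eta+(2m+1)\pi i$, $m\in\mathbb Z$, the functions $f(\zeta+\eta)$, $f'(\zeta+\eta)$ and $f''(\zeta+\eta)$ have poles of order 1, 2 and 3, while the terms belonging to $-\eta$ are regular. The poles of order 3 show that the polynomial $q(\cdot,\eta)$ has infinitely many zeros, so it is zero. The poles of order 2 then give $d(\cdot,\eta)=0$, and those of order 1 give $\mu=0$. This holds for both values of $\eta$.

So the nine functions spanning (2.4) are linearly independent, and in particular so are the four that occur in (ii). Linearly independent analytic functions have a Wronskian that is not identically zero. Choose $b>3$ at which both Wronskians are nonzero.

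In each of (i) and (ii), consider the determinant of the values of the functions at the given points, divided by the Vandermonde determinant of these points. As $a\to0$ the quotient tends to a nonzero multiple of the Wronskian at $b$. Hence both determinants are nonzero for small $a>0$. ❑

The second fact is that a steep unit can fit two values. This device is due to Sontag [11]. We prove the form that we need.

**Theorem 2.2** *Let $g_0<g_1<\dots<g_{2m}$. For all large $\kappa$ there are $\gamma_0$, positive $\gamma_1,\dots,\gamma_m$, and $\beta_1,\dots,\beta_m$ such that*

$$\gamma_0+\sum_{l=1}^m\gamma_l\, f\big(\beta_l+\kappa(\sigma-2l+1)\big)=g_\sigma\qquad(\sigma=0,1,\dots,2m),$$

*and such that each $\beta_l$ has a finite limit as $\kappa\to\infty$.*

**Proof** Put $\varepsilon=e^{-\kappa}$. For an integer $j$, the value $f(\beta+\kappa j)$ equals $1/(1+e^{-\beta}\varepsilon^{j})$ if $j\ge0$, and $\varepsilon^{-j}/(\varepsilon^{-j}+e^{-\beta})$ if $j<0$. So the equations extend analytically to $\varepsilon=0$, where they read

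$$\gamma_0+\dots+\gamma_l=g_{2l},\qquad \gamma_0+\dots+\gamma_{l-1}+\gamma_l f(\beta_l)=g_{2l-1}.$$

The first group determines $\gamma_0=g_0$ and $\gamma_l=g_{2l}-g_{2l-2}>0$. The second group then prescribes values $f(\beta_l)\in(0,1)$. In this order the Jacobian is triangular, with diagonal entries 1 and $\gamma_lf'(\beta_l)$. The implicit function theorem gives the result. ❑

## 3 Stationary points with all outputs 1/2

All outputs equal 1/2 exactly when $A=0$ on all patterns. Let $E_0$ and $L_0$ be the corresponding errors. For (2.3) we have $E_0=0.08\cdot2^n$, which for $n=2$ is the level 0.32 found in [12]. From $f(A)=\frac12+\frac14A+O(A^3)$ and $\ln(1+e^A)=\ln2+\frac12A+\frac18A^2+O(A^4)$ we get

$$
\begin{aligned}
E-E_0&=\frac{2^n}{32}\Big(\|A\|^2-8\langle y,A\rangle\Big)+O(\|A\|^3),\\
L-L_0&=\frac{2^n}{8}\Big(\|A\|^2-8\langle y,A\rangle\Big)+O(\|A\|^4).
\end{aligned}\tag{3.1}
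$$

A point with $A=0$ is never a global minimum. The indicator function of any single pattern is a limit of functions $f(z)$ with $z$ affine, so $\langle y,f(z)\rangle\neq0$ for some $z$. By (3.1), $A=vf(z)$ gives a smaller error for a small $v$ of the right sign.

Below, $C$ denotes constants that may depend on $n$, $h$, the target and the point under consideration. The symbol $o(\cdot)$ refers to weights tending to that point.

**Theorem 3.1** *Suppose that $A=0$ at a point of the weight space, and that*

$$|\langle y,A\rangle|\le C\|A\|^2 \tag{3.2}$$

*in a neighbourhood of it. Multiply $u$ and all $v_j$ by a number $\lambda>8C$. The resulting point is a local minimum of $E$ and of $L$, and all nearby points with the same error have $A=0$.*

**Proof** The multiplication is a homeomorphism of the weight space that replaces $A$ by $\lambda A$. Near the new point we therefore have $|\langle y,A\rangle|\le (C/\lambda)\|A\|^2$. So the bracket in (3.1) is at least $(1-8C/\lambda)\|A\|^2$, which dominates the remainders. ❑

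We will verify (3.2) at points where all hidden units ignore the inputs outside a set $T$. Put

$$\rho=\max\{|w_{ij}| : 1\le i\le n,\ i\notin T,\ 1\le j\le h\}.$$

The next two theorems compare the two sides of (3.2) with $\rho$.

**Theorem 3.2** *If the target has order at least $k\ge1$ outside $T$, then $|\langle y,A\rangle|\le C\rho^k$ on every bounded part of the weight space.*

**Proof** Let $\xi_S$ occur in $y$, and choose $U\subseteq S\setminus T$ with $|U|=k$. The mean of $\xi_Uf(z_j)$ over the inputs in $U$ is $2^{-k}$ times a $k$-fold difference of $f$, with steps $2w_{ij}$, $i\in U$. Hence

$$|\langle\xi_S,f(z_j)\rangle|\le \sup|f^{(k)}|\prod_{i\in U}|w_{ij}|\le \sup|f^{(k)}|\,\rho^k .$$

Also $\langle \xi_S,1\rangle=0$. Summing over $S$ and $j$ gives the result. ❑

So if the order is at least 2, every point with $A=0$ and $\rho=0$ is stationary. For XOR and $T=\emptyset$ these include the points of case I.1 in [12]. When $T$ is not empty there is a new possibility: the hidden units can be non-constant and cancel each other.

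**Theorem 3.3** *Consider a point with $\rho=0$ at which all $v_j$ are nonzero and the functions $f'(z_1),\dots,f'(z_h)$ on the patterns are linearly independent. Then $\rho\le C\|A\|$ in a neighbourhood of this point.*

**Proof** Let $z_j^*$ be the value of $z_j$ at the given point, and fix an input $i\notin T$. By the mean value theorem, the part of $A$ that is odd in $\xi_i$ equals

$$\xi_i\sum_j v_jw_{ij}\big(f'(z_j^*)+o(1)\big). \tag{3.3}$$

Its norm is at most $\|A\|$. By linear independence, near the given point its norm is at least a positive constant times $\max_j|v_jw_{ij}|$. Since the $v_j$ stay away from zero, the result follows. ❑

## 4 Local minima with finite weights

We first treat the widths for which Theorem 3.3 can be applied directly, and then arbitrary widths.

### 4.1 At most $2^{n-2}$ hidden units

**Theorem 4.1** *Let the target have order at least 2 outside $T$, and let $1\le h\le2^{|T|}$. Then $E$ and $L$ have a non-global local minimum with finite weights at which all outputs equal 1/2.*

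**Proof** We need a linear function $\sigma$ of the inputs in $T$ whose values are exactly $0,1,\dots,h-1$. For $h=1$ take $\sigma=0$. Otherwise let $2^{m-1}<h\le2^m$, number the inputs so that $1,\dots,m\in T$, and take

$$\sigma=\sum_{i=1}^{m-1}2^{i-1}x_i+(h-2^{m-1})\,x_m .$$

Number the hidden units from $0$ to $h-1$ and put $z_j=3(\sigma-j)$. With $X=e^{3\sigma}$ and $X_j=e^{3j}$ we have $1-f(z_j)=X_j/(X+X_j)$. Partial fractions give

$$\prod_{j=0}^{h-1}\frac{X-X_j}{X+X_j}=1+\sum_{j=0}^{h-1}\frac{c_j}{X+X_j}=1+\sum_{j=0}^{h-1}\frac{c_j}{X_j}\big(1-f(z_j)\big).$$

All $c_j$ are nonzero, since the numerator does not vanish at $X=-X_j$. The product is zero on every pattern. So the right-hand side defines weights $u$ and $v_j\neq0$ with $A=0$.

The $h\times h$ matrix with entries $f'(3(\sigma-j))$ has diagonal entries $\frac14$. Since $f'(z)\le e^{-|z|}$, the other entries of a row add up to less than $2/(e^3-1)<\frac14$. Hence the matrix is nonsingular, and the functions $f'(z_j)$ are linearly independent.

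Theorems 3.2 and 3.3 now give $|\langle y,A\rangle|\le C\rho^2\le C'\|A\|^2$ near this point, and Theorem 3.1 applies. ❑

For parity, let $T$ consist of all inputs except two elements of $P$.

**Conclusion 4.1** *For the parity of at least two of $n$ inputs, the $n$-$h$-1 network has a finite non-global local minimum whenever $1\le h\le2^{n-2}$. In particular this holds for the $n$-$n$-1 network when $n\ge4$.*

As an example, take the XOR of $x_1$ and $x_2$ with one irrelevant input $x_3$, and the point

$$A=2f(3x_3)-2f(3x_3-3)+1-2f(3).$$

Here $A=0$ on all eight patterns. At a nearby point put $\omega^2=\sum_j(w_{1j}^2+w_{2j}^2)$. The two parts of $A$ that are odd in exactly one of $\xi_1,\xi_2$ give

$$\|A\|^2\ge\Big(2\big(\tfrac14-f'(3)\big)^2+o(1)\Big)\omega^2\ge0.083\,\omega^2 .$$

The mean of $f''(z_j)$ tends to $\pm\frac12f''(3)$, so

$$8|\langle y,A\rangle|\le\big(1.6\,|f''(3)|+o(1)\big)\omega^2\le0.066\,\omega^2 .$$

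By (3.1), this point of the 3-2-1 network is a local minimum without any further scaling.

### 4.2 Any number of hidden units

If $h>2^{|T|}$ and $\rho=0$, the functions $f'(z_j)$ are linearly dependent. Weights from outside $T$ can then be switched on without changing $A$ to first order. We will construct points where such a move must change $A$ to second order, whatever the other weights do.

**Theorem 4.2** *Let the target have order at least 4 outside a set $T$ of eleven inputs. Then for every $h\ge1$, $E$ and $L$ have a non-global local minimum with finite weights at which all outputs equal 1/2.*

For $h\le10$ this follows from Theorem 4.1. The proof for $h\ge11$ takes the next three subsections.

#### 4.2.1 Eleven units that cancel

Let $T=\{1,\dots,11\}$, take $a$ and $b$ from Theorem 2.1, and put

$$s=x_1+x_2+x_3,\quad r=x_4+\dots+x_{10},\quad \sigma=s+2r,\quad \zeta=b+a\sigma,\quad \eta=\xi_{11}.$$

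The values of $\sigma$ are $0,1,\dots,17$. We call a pattern *even* if $\sigma$ is even, that is, if $s\in\{0,2\}$. An affine function that vanishes on all even patterns is zero, because $000,110,101,011$ are affinely independent and the other inputs are unrestricted.

The numbers $g_\sigma=f(\zeta_\sigma+1)+f(\zeta_\sigma-1)$, $0\le\sigma\le18$, are strictly increasing. Apply Theorem 2.2 to them with $m=9$. Take $u=-\gamma_0$ and the hidden units of table 1.

Table 1: The eleven hidden units

| unit | input of the unit | weight to the output unit |
|---|---|---|
| $+$ | $z_+^*=\zeta+\eta$ | $1$ |
| $-$ | $z_-^*=\zeta-\eta$ | $1$ |
| $l=1,\dots,9$ | $z_l^*=\beta_l+\kappa(\sigma-2l+1)$ | $-\gamma_l$ |

The first two units are mirror images under $\eta\to-\eta$. Their sum is $g_\sigma$ for both values of $\eta$, and the nine steep units cancel it. So $A=0$ and $\rho=0$.

Put $D_l=f'(z_l^*)$. As $\kappa\to\infty$, $D_l$ tends to a positive multiple of the indicator function of the nonempty set $\{\sigma=2l-1\}$.

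#### 4.2.2 Two properties of these units

For a function $F$ on the patterns, let $\tilde F$ be the result of replacing $\eta$ by $-\eta$, and let $F^{\rm odd}=\frac12(F-\tilde F)$.

Let $\mathcal K$ be the cone of sums of squares of affine functions of all $n$ inputs. Its elements are the positive semidefinite quadratic forms in $(1,\xi_1,\dots,\xi_n)$. The mean of such a form over the patterns is the trace of its matrix. So a bounded sequence in $\mathcal K$ has bounded matrices, and $\mathcal K$ is closed.

For $\mu\in\mathbb R$, an affine function $d$, $Q\in\mathcal K$ and $\alpha\in\mathbb R^9$, define

$$\Phi=\Big(\mu f(z_+^*)+d\,f'(z_+^*)+Q\,f''(z_+^*)\Big)^{\rm odd}+\eta\sum_{l=1}^9\alpha_lD_l . \tag{4.1}$$

**Theorem 4.3** *For sufficiently large $\kappa$ the following hold.*

*(a) The functions $f'(z_+^*),f'(z_-^*),D_1,\dots,D_9$ are linearly independent.*

*(b) There is a $c>0$ such that, for all $\mu$, $d$, $Q\in\mathcal K$ and $\alpha$,*

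$$\|\Phi\|\ge c\,\big(|\mu|+\|d\|+\|Q\|+|\alpha|\big).$$

**Proof** The functions $z_\pm^*$ do not depend on $\kappa$, and both statements survive small changes of $D_1,\dots,D_9$. So we may replace the $D_l$ by their limits. These are linearly independent and vanish on the even patterns. Since $\zeta>0$, we have on every pattern

$$0<f'(\zeta+1)<f'(\zeta-1). \tag{4.2}$$

For (a), evaluate a linear relation on two even patterns that differ only in $\eta$. By (4.2) the coefficients of $f'(z_+^*)$ and $f'(z_-^*)$ are zero. Then so are the others.

For (b), since $\mathcal K$ is a closed cone, compactness reduces the claim to showing that $\Phi=0$ forces $\mu$, $d$, $Q$ and $\alpha$ to vanish. So suppose $\Phi=0$.

Average $d$ and $Q$ over all patterns with given values of $s$, $r$ and $\eta$. The averages are polynomials in $(s,r,\eta)$ of degree at most 1 and 2, respectively. Indeed, $x_1$ averages to $s/3$ and $x_1x_2$ to $s(s-1)/6$, the block of seven inputs behaves likewise, and different blocks and the inputs outside $T$ are averaged independently. Since $r$ is an affine function of $s$ and $\zeta$, the averages are also polynomials of these degrees in $(s,\zeta,\eta)$.

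For $s\in\{0,2\}$, call the averages $d_s(\zeta,\eta)$ and $q_s(\zeta,\eta)$. By the degree bounds, $d_2-d_0$ is constant and $q_2-q_0$ is affine. Let $G_s$ be the function (2.4) formed from $\mu$, $d_s$ and $q_s$. Averaging the equation $2\Phi=0$ over the patterns with given $s\in\{0,2\}$, given $r$, and $\eta=1$ gives

$$G_s(\zeta_\sigma)=0\qquad(\sigma=s,s+2,\dots,s+14).$$

Theorem 2.1(ii), applied to $G_2-G_0$, gives $d_2=d_0$ and $q_2=q_0$. So $G_0=G_2$, and this function vanishes at all nine points $\zeta_0,\zeta_2,\dots,\zeta_{16}$. Theorem 2.1(i) now gives

$$\mu=0,\qquad d_0=d_2=0,\qquad q_0=q_2=0 .$$

Since $Q$ is nonnegative and has average zero over the even patterns, it vanishes on all of them. The same then holds for each affine function whose square occurs in $Q$. These affine functions are therefore zero, and $Q=0$.

From $d_0=0$ we see that the coefficient of $\eta$ in $d$ is zero. On the even patterns, the equation $\Phi=0$ thus becomes

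$$d\cdot\big(f'(\zeta+1)-f'(\zeta-1)\big)=0 .$$

By (4.2), $d$ vanishes on the even patterns, so $d=0$. What remains is $\sum_l\alpha_lD_l=0$, which gives $\alpha=0$. ❑

From now on $\kappa$ is a fixed finite value for which Theorem 4.3 holds.

#### 4.2.3 Splitting one unit

**Proof of Theorem 4.2 for $h\ge11$** Replace unit $+$ by a set $J$ of $M=h-10$ copies, each with input $z_+^*$ and output weight $1/M$. This gives a point of the $n$-$h$-1 network with $A=0$ and $\rho=0$. We show that (3.2) holds near it.

Consider an arbitrary nearby point. Its weights $v_j$, $j\in J$, are positive. Put

$$v_+=\sum_{j\in J}v_j,\qquad z_+=\frac1{v_+}\sum_{j\in J}v_jz_j,\qquad Q=\frac12\sum_{j\in J}v_j(z_j-z_+)^2 .$$

Then $Q\in\mathcal K$. The mean of $Q$ is at most $\|Q\|$, so

$$\|z_j-z_+\|^2\le C\|Q\|\qquad(j\in J). \tag{4.3}$$

Merging the copies gives a network with eleven hidden units, close to that of table 1:

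$$B=u+v_+f(z_+)+v_-f(z_-)+\sum_{l=1}^9v_lf(z_l).$$

Expand $f(z_j)$ around $z_+$ for $j\in J$. The linear terms cancel by the definition of $z_+$, and by (4.3) the remainder after the quadratic terms is $O(\|Q\|^{3/2})$. Hence

$$A=B+Q\,f''(z_+^*)+o(\|Q\|). \tag{4.4}$$

We first bound the spread $Q$ of the copies. The deviation of $B$ from mirror symmetry is measured by

$$\mu=v_+-v_-,\qquad d=z_+-\tilde z_-,\qquad \alpha_l=v_l\,w_{11,l}.$$

Since $f(z_-)^{\rm odd}=-f(\tilde z_-)^{\rm odd}$, the units $+$ and $-$ contribute to $B^{\rm odd}$ the odd part of

$$v_+f(z_+)-v_-f(\tilde z_-)=\mu f(z_+)+v_-\big(f(z_+)-f(\tilde z_-)\big).$$

Both $z_+$ and $\tilde z_-$ tend to $z_+^*$, and $v_-$ tends to 1. By the mean value theorem, the expression therefore equals

$$\mu\big(f(z_+^*)+o(1)\big)+d\,\big(f'(z_+^*)+o(1)\big).$$

As in (3.3), the steep unit $l$ contributes $\eta\,\alpha_l(D_l+o(1))$ to $B^{\rm odd}$. Together with (4.4) this gives

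$$A^{\rm odd}=\Phi+o\big(|\mu|+\|d\|+\|Q\|+|\alpha|\big),$$

with $\Phi$ as in (4.1). In a small neighbourhood the last term is at most half the lower bound of Theorem 4.3(b). Since $\|A^{\rm odd}\|\le\|A\|$, we obtain

$$\|Q\|\le C\|A\| . \tag{4.5}$$

Next we bound $\rho$. From (4.4) and (4.5) we get $\|B\|\le C\|A\|$. By Theorem 4.3(a), Theorem 3.3 applies to the merged network. So the weights from outside $T$ in $z_+$, $z_-$ and $z_1,\dots,z_9$ are $O(\|A\|)$. By (4.3) and (4.5), the input weights of each copy differ from those of $z_+$ by $O(\|A\|^{1/2})$. Thus, for the network with $h$ hidden units,

$$\rho^2\le C\|A\| . \tag{4.6}$$

Theorem 3.2 with $k=4$ now gives $|\langle y,A\rangle|\le C\rho^4\le C'\|A\|^2$. This is (3.2), and Theorem 3.1 completes the proof. ❑

For parity, set aside four elements of $P$ and let $T$ consist of any eleven other inputs.

**Conclusion 4.2** *For the parity of at least four of $n\ge15$ inputs, and in particular for the parity of all of them, the $n$-$h$-1 network has a finite non-global local minimum for every $h\ge1$.*

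The order 4 cannot be lowered for these points. Let $P$ be disjoint from $T$ with $p=|P|\in\{2,3\}$, and let $M\ge3$. Put $\ell=\sum_{i\in P}\xi_i$, and add $2\varepsilon\ell$, $-\varepsilon\ell$ and $-\varepsilon\ell$ to the inputs of three copies. Then $A=O(\varepsilon^2)$. Since $2^p+2(-1)^p=6$, for any scaling factor $\lambda>0$ we find

$$\langle\xi_P,A\rangle=\frac{6\lambda}{M}\,\langle 1,f^{(p)}(z_+^*)\rangle\,\varepsilon^p+O(\varepsilon^{p+1}).$$

The coefficient is nonzero, because $z_+^*>2$, where $f''<0$ and $f'''>0$. It changes sign when one term of $\ell$ does. By (3.1) the point is then a saddle point, and for $p=3$ this is shown by a term of third order, as in case I.1 of [12].

### 4.3 Batch learning near these points

The minima are not isolated, so one might hope that learning drifts along the plateau and escapes. Sufficiently close to the minimum it does not.

**Theorem 4.4** *Consider one of the local minima constructed above. For every sufficiently small constant learning rate, batch gradient descent on $E$ or on $L$, started in a sufficiently small neighbourhood of it, converges to a finite point at which all outputs equal 1/2.*

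**Proof** This is the standard argument for analytic functions, see [1]. It works for either coding of the inputs, and we give it for $E$. Take a ball around the minimum in which $E\ge E_0$, with equality only if $A=0$. By the gradient inequality of Łojasiewicz we may assume that $(E-E_0)^\tau\le C|\nabla E|$ in this ball, for some $\tau\in(0,1)$.

For a small learning rate, a step from a point $\theta_m$ in the ball of half the radius ends in the full ball. It lowers $E$ by at least $\frac12|\nabla E(\theta_m)|\,|\theta_{m+1}-\theta_m|$. Put $e_m=E(\theta_m)-E_0$. If $e_m=0$ the iteration has stopped. Otherwise concavity gives

$$e_m^{1-\tau}-e_{m+1}^{1-\tau}\ge(1-\tau)\,e_m^{-\tau}(e_m-e_{m+1})\ge\frac{1-\tau}{2C}\,|\theta_{m+1}-\theta_m| .$$

So the total length of these steps is at most a constant times $e_0^{1-\tau}$. For a start close enough to the minimum, the iterates therefore stay in the smaller ball and converge. At the limit $\nabla E=0$, hence $E=E_0$ and $A=0$. ❑

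## 5 Conclusions

The absence of finite non-global local minima in the 2-2-1 XOR network does not extend to parity. With one hidden layer of logistic units and all $2^n$ patterns, such minima exist for $h\le2^{n-2}$ when $n\ge2$, and for all $h$ when $n\ge15$, although $n$ hidden units suffice for an exact solution. This holds for both the quadratic error and the cross-entropy.

The proofs compare two orders. Using the ignored inputs gains at most a term of order $\rho^k$. It costs a term of order $\rho^2$ in section 4.1, and a term of order at least $\rho^4$ in section 4.2, at every width. Nothing else about parity is used. The same conclusions therefore hold for the XOR of an arbitrary Boolean function with two further inputs when $h\le2^{n-2}$, and with four further inputs for all $h$ when $n\ge15$, where $n$ counts all inputs.

We do not claim that 15 is the smallest possible value. For $3\le n\le14$ the widths above $2^{n-2}$ are not decided here, and this includes the 3-3-1 network. Nor are these widths decided for the parity of two or three bits among many irrelevant inputs. Finally, Theorem 4.4 is a local statement about batch learning. Our minima are unstable in the sense of [12], since the gradients of individual patterns do not vanish, and the behaviour of on-line learning near them remains to be studied.
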